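\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\hq}{\hat q}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Note on Wendel's threshold without symmetry\\ and super-flat Gaussian mixtures with random centers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Polyanskiy and Wu asked how flat a Gaussian mixture can be when its centers are $n$ iid standard normal points and only the weights are free. Flatness of order $m$ means that the sample can be reweighted to have the Gaussian moments up to degree $m$. For fixed $m$ and dimension $d\to\infty$, we show that this becomes possible at $n=(2+o(1))\binom{d+m}{m}$, twice the number of equations.

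This follows from a general theorem. Take a centered isotropic random vector in $\R^D$ whose quadratic forms concentrate, as in the Marchenko--Pastur law, and whose marginals have a bounded moment of some order above two. Then the origin enters the interior of the convex hull of $n$ copies at $n=(2+o(1))D$. No symmetry, independence of coordinates or approximate normality of marginals is assumed. For vectors that are not centered, under a non-degeneracy condition, we find the threshold for a robust form of this event.

In dimension $d=o(\log n)$ the largest order of flatness is $(1+o(1))\log n$. On the line, the derivative of the mixture can be made as small as $n^{-(1/2-o(1))\log\log n}$ on the complex unit disk. Hence the polynomial lower bound that Polyanskiy and Wu asked about fails.
\end{abstract}

\section{Reweighting a sample}

Let $Y_1,\dots,Y_n$ be iid copies of a random vector $Y\in\R^D$. We look for weights $w_i\ge0$ with
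\begin{equation}\label{eq:weights}
\sum_{i=1}^n w_i=1,\qquad \sum_{i=1}^n w_iY_i=0 .
\end{equation}
In our main example the coordinates of $Y$ are the Hermite polynomials of degrees $1,\dots,m$ evaluated at a Gaussian point. Then \eqref{eq:weights} is a positive quadrature rule with random nodes. It plays the role that the Gauss--Hermite rule plays in the super-flat mixtures of \cite{PW20a}; see Section~\ref{sec:flat}.

Write $t_\pm=\max(\pm t,0)$. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. ``With high probability'' means with probability tending to one. Define
\[
\rho_n\triangleq\min_{|v|=1}\frac1n\sum_{i=1}^n\ip{v}{Y_i}_- .
\]
Then $\rho_n>0$ exactly when the origin is interior to the convex hull of the sample. Comparing support functions shows that $\rho_n$ is the radius of the largest centered ball in $\{\frac1n\sum_i u_iY_i:u\in[0,1]^n\}$.

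How large must $n$ be? If $Y$ is symmetric and has a density, Wendel's formula \cite{Wen62} gives $\PP[\rho_n>0]=\PP[\mathrm{Bin}(n-1,\frac12)\ge D]$, so the answer is about $2D$. By a theorem of Wagner and Welzl, no distribution does better.

\begin{proposition}\label{prop:ww}
For every distribution of $Y$ we have $\PP[\rho_n>0]\le\PP[\mathrm{Bin}(n-1,\frac12)\ge D]$.
\end{proposition}
\begin{proof}
For distributions with a density this is proved in \cite{WW01}. In general, add independent Gaussian noise of vanishing variance, and use that $\{\rho_n>0\}$ is an open set of samples.
\end{proof}

Wendel's argument flips the signs of the $Y_i$, so it does not apply to polynomials of a Gaussian point $G$. Nor are the marginals of that vector all close to normal: for $m\ge2$, one of them is $(G_1^2-1)/\sqrt2$ in every dimension. We show that the factor two is nevertheless correct.

Consider a sequence of distributions with $D\to\infty$ and $\E[YY^\top]=I$. We use the following assumptions, in which $\eta=\eta_D\to0$, while $p>2$, $L<\infty$ and $\kappa>0$ do not depend on $D$.
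\begin{itemize}
\item[(A)] $\E|Y^\top AY-\tr A|\le\eta D\|A\|$ for every symmetric matrix $A$.
\item[(B)] $\E|\ip vY|^p\le L$ for every unit vector $v$.
\item[(C)] $\E\ip vY_-\ge\kappa$ for every unit vector $v$.
\end{itemize}
With $Z\sim\calN(0,1)$ independent of $Y$, put
\[
\tau_D\triangleq\inf_{v\in\R^D}\E\,(Z+\ip vY)_-^2 .
\]

\begin{theorem}\label{th:main}
Assume $\E[YY^\top]=I$ and (A)--(C). Let $n/D\to\alpha\in(0,\infty)$ and $\tau_D\to\tau$.
\begin{itemize}
\item[(a)] If $\alpha\tau>1$, there is a constant $\delta>0$ such that $\rho_n\ge\delta$ with high probability.
\item[(b)] If $\alpha\tau<1$, then $\rho_n\to0$ in probability.
\end{itemize}
\end{theorem}

The proof is in Section~\ref{sec:proof}. Part (b) does not assert that $\rho_n$ is exactly zero. For centered vectors, Proposition~\ref{prop:ww} supplies this stronger conclusion.

\begin{corollary}\label{cor:two}
Assume $\E Y=0$, $\E[YY^\top]=I$, (A) and (B), and fix $\eps>0$. With high probability, the origin is interior to the convex hull of $Y_1,\dots,Y_n$ if $n\ge(2+\eps)D$, and is not if $n\le(2-\eps)D$. For $n=\lceil(2+\eps)D\rceil$ there is a constant $C$ such that, with high probability, \eqref{eq:weights} has a solution with $\frac1{Cn}\le w_i\le\frac Cn$ for all $i$.
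\end{corollary}
\begin{proof}
H\"older's inequality gives $\E\ip vY_-=\frac12\E|\ip vY|\ge\frac12L^{-1/(p-2)}$ for unit $v$, which is (C). By Jensen's inequality the infimum defining $\tau_D$ is attained at $v=0$, so $\tau_D=\frac12$. The first claim follows from Theorem~\ref{th:main}(a), monotonicity of the convex hull, and Proposition~\ref{prop:ww}.

For the second, let $\bar Y=\frac1n\sum_iY_i$. The diagonal terms of $|\bar Y|^2$ sum to $D/n+o_P(1)$ by (A), and the sum of the other terms has second moment at most $2D/n^2$. So with high probability $|\bar Y|\le1$ and $\rho_n\ge\delta$. Then $-\delta\bar Y=\frac1n\sum_iu_iY_i$ for some $u\in[0,1]^n$, and we take $w_i$ proportional to $u_i+\delta$.
\end{proof}

\begin{remark}
Without symmetry, the right order of $n$ was known. Hayakawa, Lyons and Oberhauser \cite{HLO23} showed that $O(D/a)$ points suffice, where $a$ is the half-space depth of the origin. For Gaussian polynomials of degree $m$ this gives $C_mD$ points \cite{HOL23}.

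Exact thresholds for related problems are known for independent coordinates \cite{OT18}. They are also known for models where the relevant marginals are asymptotically normal \cite{MS22,MRSS23}, including the quadratic features of approximate ellipsoid fitting \cite{BM23}. Non-normal directions in quadratic feature models are treated in \cite{WHL25}. When $Y$ is a Gaussian vector multiplied by a logistic label, $\tau$ is the boundary found by Cand\`es and Sur \cite{CS20} for the existence of the logistic maximum likelihood estimate. Theorem~\ref{th:main} replaces such structural assumptions by (A), the standard hypothesis of the Marchenko--Pastur law for dependent coordinates \cite{BZ08,Yas16}. Note that (A) and (B) survive multiplication of $Y$ by an arbitrary $\pm1$ label.
\end{remark}

\begin{remark}
Corollary~\ref{cor:two} applies to every log-concave density on $\R^D$: its barycenter enters the convex hull at $n=(2+o(1))D$. By affine invariance we may take $Y$ centered and isotropic, and (B) holds with $p=4$ by Borell's lemma. Projections of $Y$ are again isotropic and log-concave. Klartag's thin-shell theorem \cite{Kla07} says that the norm of such a vector in $\R^r$ is $(1+o_P(1))\sqrt r$, uniformly as $r\to\infty$. With the fourth moment bound, this gives (A) for orthogonal projections. Finally, a symmetric matrix of norm at most one is a difference of two averages of projections.
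\end{remark}

\begin{remark}
Assumption (A) cannot be dropped from Theorem~\ref{th:main}, even if $\E Y=0$. After normalization, $G\sim\calN(e_1,I)$ satisfies (A)--(C) with $\tau<\frac12$, so its $\rho_n$ tends to zero for some $\alpha>2$. Multiply $G$ by one of two positive constants, according to the sign of $G_1$, so as to make it centered, and normalize. The result satisfies (B) and (C), and $\rho_n$ has changed by a bounded factor only.
\end{remark}

\section{Locating the threshold}\label{sec:proof}

We fit a ridge-penalized logistic regression to the sample and study its minimizer $\hq$. We use the leave-one-out method of El Karoui \cite{EK18} and Sur, Chen and Cand\`es \cite{SCC19}, together with Bach's self-concordance bound \cite{Bac10}.

This method needs the law of $\ip{\hq}{Y}$ for a fresh copy $Y$. That law is usually found by freezing $\hq$ and using a central limit theorem for $Y$, which is unavailable here. Instead we freeze $Y$ and expand $\hq$ as a martingale in the data. Its predictable variation in the direction $Y$ is a quadratic form in $Y$, which (A) controls. Assumption (A) also turns out to imply the Lindeberg condition.

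We begin with a truncation. Let $\eps_k$ be independent random signs. Symmetrization and contraction \cite[Section 11.3]{BLM13} give, for iid vectors $Y_k$, a compact set $S$ and a $1$-Lipschitz function $\psi$,
\begin{equation}\label{eq:sym}
\E\sup_{v\in S}\sum_k\big(\psi(\ip v{Y_k})-\E\psi(\ip v{Y_k})\big)\le2\,\E\sup_{v\in S}\sum_k\eps_k\ip v{Y_k}.
\end{equation}
In particular, for iid copies of any vector $Y'$,
\begin{equation}\label{eq:l1}
\E\sup_{|v|=1}\frac1n\sum_{k=1}^n|\ip v{Y'_k}|\le\sup_{|v|=1}\E|\ip v{Y'}|+2\sqrt{\E|Y'|^2/n}.
\end{equation}
Take $Y'=Y1\{|Y|^2>2D\}$. By (A), $\PP[Y'\neq0]\le\eta$ and $\E|Y'|^2\le2\eta D$. By (B), $\sup_{|v|=1}\E\ip v{Y'}^2\to0$. So replacing $Y$ by $Y-Y'$ changes $\rho_n$ by $o_P(1)$ and preserves (A)--(C), with $3\eta$ and $\kappa/2$ in place of $\eta$ and $\kappa$. Under (C), Jensen's inequality gives
\begin{equation}\label{eq:coercive}
\E(Z+\ip vY)_-^2\ge\kappa^2|v|^2 .
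\end{equation}
Thus the infimum defining $\tau_D$ is attained at a bounded $v$, and it changes by $o(1)$. From now on we assume (A)--(C) together with
\[
|Y|^2\le2D,\qquad \E[YY^\top]\preceq I .
\]

\begin{lemma}\label{lem:deloc}
Let $y=Y/\sqrt D$, and let $(a_j)_{j\le n}$ be uniformly bounded random vectors, jointly independent of $y$. If $S=\sum_ja_ja_j^\top$ satisfies $\E\|S\|_F^2=O(D)$, then $\E\sum_j\ip{a_j}y^4\to0$.
\end{lemma}
\begin{proof}
Fix $M\ge1$ and condition on the $a_j$. Let $P$ be the spectral projection of $S$ onto the eigenvalues above $M$. Since $\ip{Pa_j}y$ is bounded,
\[
\E_y\sum_j\ip{Pa_j}y^4\le C\,\E_y\sum_j\ip{Pa_j}y^2\le\frac{C\tr(PS)}D\le\frac{C\|S\|_F^2}{MD}.
\]
Put $a_j'=(I-P)a_j$. For every choice of signs, $\sum_j\pm a'_ja_j'^\top$ has norm at most $M$. Apply (A) to this matrix and average over the signs. Khintchine's inequality gives
\[
\E_y\Big(\sum_j\big(\ip{a_j'}y^2-|a'_j|^2/D\big)^2\Big)^{1/2}\le\sqrt3\,M\eta .
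\]
Hence $R=(\sum_j\ip{a'_j}y^4)^{1/2}$ has mean at most $\sqrt3M\eta+O(D^{-1/2})$. Also $R\le\sum_j\ip{a_j'}y^2\le2M$, so $\E R^2\to0$. Therefore $\limsup\E\sum_j\ip{a_j}y^4\le C/M$, and $M$ is arbitrary.
\end{proof}

We now define the regression. Split the sample at an index $n_1\le n$ with $n_1/D\to\alpha_1>0$, and put $\beta=\alpha-\alpha_1$. Fix $\lambda,b\in(0,1]$ and let $\ell(t)=\log(1+e^{-t})$. Set
\[
y_k=\frac{Y_k}{\sqrt D},\quad\ell_k=\ell\quad(k\le n_1),\qquad\qquad
y_k=\frac{\eps_kY_k}{\sqrt D},\quad\ell_k(t)=-bt\quad(n_1<k\le n).
\]
The second group, which may be empty, will control the right side of \eqref{eq:sym}. Write $g=\sum_{k>n_1}y_k$. Let $\hq$ minimize
\[
F(q)=\sum_{k=1}^n\ell_k(\ip{y_k}q)+\frac\lambda2|q|^2,
\]
and put $H=\nabla^2F(\hq)$, $t_k=\ip{y_k}{\hq}$ and $w_k=-\ell_k'(t_k)\in(0,1]$. Stationarity reads
\begin{equation}\label{eq:stat}
\lambda\hq=\sum_kw_ky_k .
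\end{equation}
We have $t_-\le\ell(t)\le t_-+\log2$. So $F(\hq)\le F(0)$ implies
\begin{equation}\label{eq:energy}
\sum_{k\le n_1}(t_k)_-+\frac\lambda2|\hq|^2\le n_1\log2+b\ip g{\hq}.
\end{equation}
Through the end of Lemma~\ref{lem:limit}, constants $C$ and asymptotic notation may depend on $\lambda$, and are uniform in $k$. Since $\E|g|^4=O(D^2)$, \eqref{eq:energy} gives $\E|\hq|^4=O(D^2)$.

Let $F_k$ be $F$ without its $k$th term, and let $q_k$ be its minimizer. Put $H_k=\nabla^2F_k(q_k)$ and $\widetilde H_k=\nabla^2F_k(\hq)$. The pair $(q_k,H_k)$ does not depend on $y_k$. Since $\nabla F_k(\hq)=w_ky_k$, strong convexity gives $|\hq-q_k|\le2/\lambda$. Each loss satisfies $|\ell_j'''|,|\ell_j''''|\le\ell_j''\le1$, and therefore
\begin{equation}\label{eq:sc}
e^{-|s|}\ell_j''(t)\le\ell_j''(t+s)\le e^{|s|}\ell_j''(t).
\end{equation}
In particular, $\nabla^2F_k\succeq C^{-1}H_k$ on the ball of radius $2/\lambda$ around $q_k$.

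\begin{lemma}\label{lem:loo}
Write $\hq=q_k+w_kH_k^{-1}y_k+e_k$. Then $e_k^\top H_ke_k\le C$ and $\E[e_k^\top H_ke_k]\to0$. Moreover, $y_k^\top(\widetilde H_k^{-1}-H_k^{-1})y_k\to0$ in probability.
\end{lemma}
\begin{proof}
For $j\ne k$ put $c_j=\ell_j''(\ip{y_j}{q_k})$ and $s_j=y_j^\top H_k^{-1}y_k$. Then $|s_j|\le C$ and $\sum_jc_js_j^2\le y_k^\top H_k^{-1}y_k\le C$. Let $\tilde q=q_k+w_kH_k^{-1}y_k$, which lies in the ball above. By Taylor's formula and \eqref{eq:sc},
\[
\nabla F_k(\tilde q)=w_ky_k+\sum_{j\neq k}r_jy_j,\qquad|r_j|\le Cc_js_j^2 .
\]
Subtract this from $\nabla F_k(\hq)=w_ky_k$ and take the inner product with $e_k=\hq-\tilde q$. By Cauchy--Schwarz,
\[
C^{-1}e_k^\top H_ke_k\le\sum_j|r_j||\ip{y_j}{e_k}|\le C\Big(\sum_jc_js_j^4\Big)^{1/2}(e_k^\top H_ke_k)^{1/2}.
\]
Thus $e_k^\top H_ke_k\le C\sum_jc_js_j^4\le C$. Next, $\E\|\sum_jy_jy_j^\top\|_F^2=\sum_{i,j}\E\ip{y_i}{y_j}^2=O(D)$. So Lemma~\ref{lem:deloc} applies to $a_j=H_k^{-1}y_j$ and gives $\E\sum_js_j^4\to0$. This proves the first two claims.

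It also shows that $\theta=\max_{j\ne k}|\ip{y_j}{\hq-q_k}|\le\max_j|s_j|+2|e_k|$ tends to zero in probability. By \eqref{eq:sc}, $e^{-\theta}H_k\preceq\widetilde H_k\preceq e^\theta H_k$, which gives the last claim.
\end{proof}

\begin{lemma}\label{lem:conc}
Both $|\hq-\E\hq|^2$ and $\tr H^{-1}$ have variance $o(D^2)$. Also $\E(\tr H^{-1}-\tr H_k^{-1})^2=o(D)$.
\end{lemma}
\begin{proof}
Let $\Delta=\hq-q_k$. Suppose that $z$ is a function of $(y_j)_{j\ne k}$ with $\E(z^\top H_k^{-1}z)^2=O(D^2)$. Then Lemma~\ref{lem:loo} gives
\begin{equation}\label{eq:influence}
\E\ip z\Delta^2\le2\,\E\ip{H_k^{-1}z}{y_k}^2+2\,\E\big[(z^\top H_k^{-1}z)(e_k^\top H_ke_k)\big]=O(1)+o(D).
\end{equation}
We show that each of the two quantities differs from its leave-one-out version by $\ip z\Delta+O(1)$ for such a $z$. The Efron--Stein inequality then finishes the proof. For $|\hq-\E\hq|^2-|q_k-\E\hq|^2$ we can take $z=2(q_k-\E\hq)$.

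For the trace, $H-\widetilde H_k$ has rank at most one, so $|\tr H^{-1}-\tr\widetilde H_k^{-1}|\le1/\lambda$. Keep the notation $c_j$, and put $\Delta_j=\ip{y_j}\Delta$ and $\tilde c_j=\ell_j''(t_j)$. Sums below run over $j\le n_1$, $j\ne k$. First,
\[
\sum_jc_j\Delta_j^2\le\Delta^\top H_k\Delta\le C\ip{\nabla F_k(\hq)}\Delta\le C .
\]
Write $\widetilde H_k=H_k^{1/2}(I+B)H_k^{1/2}$. Then $I+B\succeq C^{-1}I$ and $B=\sum_j\theta_ju_ju_j^\top$, where $u_j=\sqrt{c_j}H_k^{-1/2}y_j$ and $\theta_j=\tilde c_j/c_j-1=O(|\Delta_j|)$. Since $\sum_ju_ju_j^\top\preceq I$,
\[
\|B\|_F^2\le\sum_{i,j}\theta_j^2\ip{u_i}{u_j}^2\le\sum_j\theta_j^2|u_j|^2\le C\sum_jc_j\Delta_j^2\le C .
\]
Use $(I+B)^{-1}=I-B+B(I+B)^{-1}B$, and then Taylor's formula for $\tilde c_j-c_j$, whose remainder is $O(c_j\Delta_j^2)$. We obtain
\[
\tr H_k^{-1}-\tr\widetilde H_k^{-1}=\sum_j(\tilde c_j-c_j)|H_k^{-1}y_j|^2+O(1)=\ip z\Delta+O(1),
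\]
where $z=\sum_j\ell'''(\ip{y_j}{q_k})|H_k^{-1}y_j|^2y_j$. For every vector $x$,
\[
|\ip zx|\le C\sum_jc_j|\ip{y_j}x|\le C\sqrt n\,(x^\top H_kx)^{1/2}.
\]
Hence $z^\top H_k^{-1}z\le CD$, and \eqref{eq:influence} applies.
\end{proof}

Put $\mu=\E\hq/\sqrt D$, and let $v=v_D$ be any bounded deterministic sequence of vectors. By compactness, every subsequence has a further subsequence along which $|\mu|$ and $\ip\mu v$ converge and
\begin{equation}\label{eq:subseq}
\frac{\E\tr H^{-1}}D\to\chi,\qquad\frac{\E|\hq-\E\hq|^2}D\to\sigma^2,\qquad(\ip\mu Y,\ip vY)\Rightarrow(U,V).
\end{equation}
The pair $(U,V)$ need not be normal. Take $Z\sim\calN(0,1)$ independent of it, and define $T$ and $W$ by
\begin{equation}\label{eq:TW}
T=U+\sigma Z+\chi W,\qquad W=-\ell'(T)=\frac1{1+e^T}.
\end{equation}
These are well defined because $t\mapsto t+\chi\ell'(t)$ has derivative at least one.

\begin{lemma}\label{lem:limit}
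Along such a subsequence, $\chi,\sigma>0$, $\E w_1\to\E W$ and $\E\ip g\hq/D\to\beta b\chi$. Furthermore,
\begin{gather}
\sigma^2=\chi^2\big(\alpha_1\E W^2+\beta b^2\big),\label{eq:var}\\
\alpha_1\E[WZ]=\lambda\sigma-\sigma/\chi,\qquad\alpha_1\E[WV]=\lambda\lim\ip\mu v,\label{eq:corr}\\
\alpha_1\E T_-+\tfrac\lambda2\big(\sigma^2+\lim|\mu|^2\big)\le\alpha_1\log2+\beta b^2\chi.\label{eq:energy2}
\end{gather}
\end{lemma}
\begin{proof}
\emph{Step 1: a martingale.} Let $\E_k$ denote expectation given $y_1,\dots,y_k$. Put
\[
\xi_k=(\E_k-\E_{k-1})[w_kH_k^{-1}y_k],\qquad N_k=\sum_{j\le k}\xi_j,\qquad\Sigma_k=\E_{k-1}[\xi_k\xi_k^\top],\qquad\Sigma=\sum_{k\le n}\Sigma_k .
\]
Since $\E_kq_k=\E_{k-1}q_k$, we have $\hq-\E\hq-N_n=\sum_k(\E_k-\E_{k-1})e_k$. By orthogonality and Lemma~\ref{lem:loo},
\begin{equation}\label{eq:mart}
\E|\hq-\E\hq-N_n|^2=o(D).
\end{equation}
Clearly $|\xi_k|\le C$. For fixed $x$ we have $x^\top\Sigma_kx\le\E_{k-1}\ip{H_k^{-1}x}{y_k}^2\le|x|^2/(\lambda^2D)$. Thus $\|\Sigma_k\|\le C/D$ and $\|\Sigma\|\le C$. Now
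\[
|N_n|^2-\tr\Sigma=\sum_k\big(2\ip{N_{k-1}}{\xi_k}+|\xi_k|^2-\tr\Sigma_k\big)
\]
is a sum of martingale differences, each with second moment $O(1)$. With \eqref{eq:mart} and Lemma~\ref{lem:conc}, this shows that $\tr\Sigma/D\to\sigma^2$ in probability.

\emph{Step 2: a central limit theorem.} Let $y=Y/\sqrt D$ be independent of the data. Given $y$, the variables $\ip{\xi_k}y$ are martingale differences with conditional variances $y^\top\Sigma_ky\le C/D$. By (A) and Step 1, the sum $y^\top\Sigma y$ of these variances tends to $\sigma^2$ in probability.

For $j<k$ we have $\E\ip{\xi_j}{\xi_k}^2=\E[\xi_j^\top\Sigma_k\xi_j]\le C/D$. So Lemma~\ref{lem:deloc} applies to $a_k=\xi_k$ and gives $\E\sum_k\ip{\xi_k}y^4\to0$. By Cauchy--Schwarz, $\E\sum_k|\ip{\xi_k}y|^3\to0$ too.

Fix $s\in\R$. The variables
\[
Q_k=\exp\Big(is\ip{N_k}y+\frac{s^2}2\sum_{j\le k}y^\top\Sigma_jy\Big)
\]
are uniformly bounded. With $y$ held fixed, Taylor's formula gives
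\[
|\E_{k-1}Q_k-Q_{k-1}|\le C_s\big(\E_{k-1}|\ip{\xi_k}y|^3+D^{-2}\big).
\]
Summing over $k$ shows that $\E[Q_n\mid y]\to1$ in $L^1$. Hence $\E[e^{is\ip{N_n}y}\mid y]\to e^{-s^2\sigma^2/2}$ in $L^1$.

By \eqref{eq:mart} and $|\hq-q_1|\le C$, the same holds with $q_1-\E\hq$ in place of $N_n$. The pair $(q_1,y)$ has the law of $(q_1,y_1)$. We conclude that
\[
\big(\ip\mu{Y_1},\ip v{Y_1},\ip{q_1}{y_1}\big)\Rightarrow(U,V,U+\sigma Z).
\]

\emph{Step 3: the identities.} By (A) and Lemma~\ref{lem:conc}, $y_k^\top H_k^{-1}y_k\to\chi$ in $L^1$. Lemma~\ref{lem:loo} then gives
\[
t_k=\ip{q_k}{y_k}+\chi w_k+o(1)\quad\text{in }L^1 .
\]
For $k>n_1$ the first term has mean zero and $w_k=b$. So $\E t_k\to b\chi$ and $\E\ip g\hq/D\to\beta b\chi$. For $k=1$, and hence for every $k\le n_1$, we get
\[
\big(\ip\mu{Y_k},\ip v{Y_k},t_k,w_k\big)\Rightarrow(U,V,T,W).
\]
The first three variables have bounded second moments and the last is bounded. This justifies the limits of expectations taken below. In particular, \eqref{eq:energy2} follows from \eqref{eq:energy}.

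Let $\chi_k=y_k^\top\widetilde H_k^{-1}y_k$, which tends to $\chi$ in probability by Lemma~\ref{lem:loo}. The Sherman--Morrison formula gives
\[
D=\tr(H^{-1}H)=\lambda\tr H^{-1}+\sum_{k\le n_1}\frac{\chi_k\ell''(t_k)}{1+\chi_k\ell''(t_k)},
\qquad\text{so}\qquad
1=\lambda\chi+\alpha_1\chi\,\E\frac{\ell''(T)}{1+\chi\ell''(T)} .
\]
In particular $\chi>0$. By \eqref{eq:TW}, $\partial W/\partial Z=-\sigma\ell''(T)/(1+\chi\ell''(T))$. Gaussian integration by parts now gives the first identity in \eqref{eq:corr}. The second follows by pairing \eqref{eq:stat} with $v/\sqrt D$ and taking expectations.

Finally, pair \eqref{eq:stat} with $(\hq-\E\hq)/D$ and take expectations:
\[
\lambda\sigma^2=\alpha_1\E[W(T-U)]+\beta b^2\chi=\sigma\alpha_1\E[WZ]+\chi\big(\alpha_1\E W^2+\beta b^2\big).
\]
Substituting \eqref{eq:corr} gives \eqref{eq:var}. Since $W>0$, it follows that $\sigma>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
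In this proof no constant depends on $\lambda$.

(a) Choose $\alpha_1<\alpha$ with $\alpha_1\tau>1$, so that $\beta>0$. By (C) and the Paley--Zygmund inequality,
\begin{equation}\label{eq:pz}
\PP\big[\ip xY\le-\kappa|x|/2\big]\ge\kappa^2/4\qquad\text{for all }x\in\R^D .
\end{equation}
We claim that for a large enough constant $K$,
\begin{equation}\label{eq:K}
\alpha_1\liminf_{D\to\infty}\,\inf_x\,\E\min\big\{(Z+\ip xY)_-,K\big\}^2>1 .
\end{equation}
Indeed, if $|x|\ge4/\kappa^2$ and $K\ge2/\kappa$, the expectation is at least $\frac12\ge\tau_D$ by \eqref{eq:pz}. If $|x|\le4/\kappa^2$, the truncation costs $O(K^{2-p})$ by (B). Fix such a $K$ and put
\[
c=\frac{\kappa^2}4\,\E\Big(1+\frac Z{2K}\Big)_->0 .
\]
Then fix $b\in(0,1]$ with $\beta b^2\le\alpha_1c/2$.

Take any $\lambda\in(0,1]$ and any subsequence as in \eqref{eq:subseq}, and write $h=U+\sigma Z$. If $T\ge0$ then $\chi W=T-h\ge h_-$. If $T<0$ then $W>\frac12$. So \eqref{eq:var} gives
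\[
1\ge\alpha_1\E\min\Big\{(Z+U/\sigma)_-,\frac{\chi}{2\sigma}\Big\}^2 .
\]
Comparing with \eqref{eq:K} at $x=\mu/\sigma$, we find $\sigma>\chi/(2K)$. Also $T\le h+\chi$, and $\PP[U\le0]\ge\kappa^2/4$ by \eqref{eq:pz}. These three facts give $\E T_-\ge c\chi$. By \eqref{eq:energy2} and the choice of $b$, it follows that $\beta b^2\chi\le\alpha_1\log2$.

Let $\Gamma=(F(0)-F(\hq))/D$. Then $0\le\Gamma\le(n_1\log2+b\ip g\hq)/D$. By the preceding bound and Lemma~\ref{lem:limit},
\begin{equation}\label{eq:gamma}
\limsup_{D\to\infty}\E\Gamma\le2\alpha_1\qquad\text{for every }\lambda\in(0,1].
\end{equation}

Put $\delta_0=b\beta\kappa^3/100$. Consider the directions that the first group of points fails to exclude, and their width as seen by the second group:
\[
S=\Big\{x:|x|=1,\ \sum_{k\le n_1}\ip x{Y_k}_-\le\delta_0D\Big\},\qquad
\omega=\frac1D\sup_{x\in S}\sum_{k>n_1}\eps_k\ip x{Y_k}.
\]
Here $\omega=-\infty$ if $S$ is empty. For $x\in S$,
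\[
-\Gamma D\le F\big(\sqrt{D/\lambda}\,x\big)-F(0)\le\frac{\delta_0D}{\sqrt\lambda}+\frac D2-\frac b{\sqrt\lambda}\sum_{k>n_1}\eps_k\ip x{Y_k}.
\]
Hence $b\omega\le\delta_0+\sqrt\lambda(\frac12+\Gamma)$. The left side does not depend on $\lambda$, so \eqref{eq:gamma} implies $\E(b\omega-\delta_0)_+\to0$. Therefore, with high probability, $\E[\omega\mid Y_1,\dots,Y_{n_1}]\le2\delta_0/b$.

Condition on such a first group, and suppose $S$ is not empty. Let $\psi(t)=\min(t_-,1)$. By \eqref{eq:pz}, $\E\psi(\ip xY)\ge\kappa^3/8$ for unit $x$. The variable
\[
\sup_{x\in S}\sum_{k>n_1}\big(\E\psi(\ip xY)-\psi(\ip x{Y_k})\big)
\]
has mean at most $4\delta_0D/b$, by \eqref{eq:sym} applied to $-\psi$. Its variance is at most $n$ by the Efron--Stein inequality. So with high probability every $x\in S$ satisfies
\[
\sum_{k>n_1}\ip x{Y_k}_-\ge\Big(\frac18-\frac4{100}-o(1)\Big)\beta\kappa^3D\ge\delta_0D .
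\]
Unit vectors outside $S$ satisfy the same lower bound on the first group, by definition. Thus $\rho_n\ge\delta_0D/n$, which proves (a).

(b) Take $n_1=n$, so that $g=0$ and $\beta=0$. Let $v=v_D$ attain $\tau_D$. It is bounded by \eqref{eq:coercive}, and $\E(Z+V)_-^2\le\tau$ by Fatou's lemma. By \eqref{eq:energy2}, $\sigma$ and $\lim|\mu|$ are $O(\lambda^{-1/2})$. So \eqref{eq:var} and \eqref{eq:corr} give
\[
\sqrt{\alpha\E W^2}=\frac\sigma\chi=-\alpha\E[W(Z+V)]+O(\sqrt\lambda)\le\sqrt{\alpha\tau}\,\sqrt{\alpha\E W^2}+O(\sqrt\lambda).
\]
Since $\alpha\tau<1$, the average $\bar w=\frac1n\sum_kw_k$ satisfies $\limsup\E\bar w=O(\sqrt\lambda)$.

Let $\Lambda=\sup_{|x|=1}\frac1n\sum_k|\ip x{Y_k}|$, which has bounded mean by \eqref{eq:l1}. From $w_k\ge\frac12e^{-|t_k|}$ and Jensen's inequality,
\[
\log\frac1{2\bar w}\le\frac1n\sum_k|t_k|\le\Lambda\frac{|\hq|}{\sqrt D}.
\]
On the other hand, \eqref{eq:energy} gives $\rho_n|\hq|/\sqrt D\le\log2$. Hence $\rho_n\log\frac1{2\bar w}\le\Lambda\log2$. Letting $D\to\infty$ and then $\lambda\to0$ proves (b).
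\end{proof}

\section{Super-flat mixtures with random centers}\label{sec:flat}

Let $G,X_1,\dots,X_n$ be iid $\calN(0,I_d)$, with density $\phi$. Consider mixtures
\[
f(z)=\sum_{i=1}^n\tilde w_i\,\phi(z-X_i),
\]
where the probability vector $\tilde w$ may depend on the centers. Call $f$ \emph{flat of order $m$} if all its partial derivatives of orders $1,\dots,m$ vanish at the origin.

As in \cite{PW20a}, pass to the probability vector $w_i\propto\tilde w_ie^{-|X_i|^2/2}$. Then
\begin{equation}\label{eq:tilt}
f(z)=f(0)\,e^{-z^\top z/2}\sum_iw_ie^{z^\top X_i}.
\end{equation}
So $f$ is flat of order $m$ exactly when
\begin{equation}\label{eq:cub}
\sum_iw_iP(X_i)=\E P(G)\qquad\text{for every polynomial $P$ of degree at most $m$.}
\end{equation}
This is \eqref{eq:weights} for the vector $Y$ of orthonormal product Hermite polynomials of degrees $1,\dots,m$. That vector is centered and isotropic, and $D=\binom{d+m}m-1$.

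\begin{theorem}\label{th:high}
Fix $m\ge1$ and $\eps>0$, and let $d\to\infty$. If $n\ge(2+\eps)\binom{d+m}m$, then with high probability some mixture with centers $X_1,\dots,X_n$ is flat of order $m$. If $n\le(2-\eps)\binom{d+m}m$, then with high probability none is.
\end{theorem}
\begin{proof}
By hypercontractivity, $\E P(G)^4\le9^m(\E P(G)^2)^2$ when $\deg P\le m$ \cite[Chapters 9 and 11]{OD14}. This is (B).

To check (A), let $Y^{j}$ be obtained from $Y$ by resampling the $j$th coordinate of $G$. Let $\Pi_j$ be the projection onto the Hermite products that involve that coordinate. Then $Y-Y^j$ lies in the range of $\Pi_j$. Also $\sum_j\Pi_j\preceq mI$, so by symmetry each $\Pi_j$ has rank at most $mD/d$. Hence $\E|Y-Y^j|^4\le C_m(D/d)^2$, and likewise $\E|Y|^4\le C_mD^2$. For symmetric $A$ with $\|A\|\le1$, the Efron--Stein inequality and the exchangeability of $(Y,Y^j)$ give
\begin{align*}
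\Var(Y^\top AY)&\le\frac12\sum_{j=1}^d\E\ip{Y-Y^j}{AY+AY^j}^2\le2\sum_{j=1}^d\E\ip{Y-Y^j}{\Pi_jAY}^2\\
&\le2m\,\E\Big[|Y|^2\max_j|Y-Y^j|^2\Big]\le C_mD\sqrt{d\,(D/d)^2}=\frac{C_mD^2}{\sqrt d}.
\end{align*}
So (A) holds and Corollary~\ref{cor:two} applies.

It remains to exclude the case where the origin lies on the boundary of the convex hull. By Carath\'eodory's theorem in a supporting hyperplane, some set of at most $D$ of the $Y_i$ would then be linearly dependent. This has probability zero, since a nonzero polynomial vanishes at $G$ with probability zero.
\end{proof}

\begin{remark}
The verification of (A) and (B) works unchanged for the multilinear monomials on $\{\pm1\}^d$. So for fixed $m$, with high probability, $(2+\eps)\binom dm$ uniformly random points of the cube support a distribution of $m$-wise independent unbiased bits. Austrin and H{\aa}stad \cite{AH11} proved this with $O(d^2)$ points for $m=2$ and $O(d^m\log d)$ points in general. In this discrete case, our converse only excludes the origin from the interior of the convex hull.
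\end{remark}

In low dimension the limit on flatness comes from the range of the sample, and the number of equations plays no role. Let $m_n$ be the largest order of flatness attainable with centers $X_1,\dots,X_n$.

\begin{theorem}\label{th:low}
If $n\to\infty$ and $d=o(\log n)$, then $m_n/\log n\to1$ in probability. For $d=1$ and every $\eps>0$, with high probability the weights can be chosen so that
\begin{equation}\label{eq:flat}
\sup_{z\in\mathbb C,\,|z|\le1}|f'(z)|\le\exp\big(-(\tfrac12-\eps)\log n\log\log n\big).
\end{equation}
\end{theorem}
\begin{proof}
Let $\zeta_k$ be the largest zero of the Hermite polynomial $\mathrm{He}_k$, so that $\zeta_k=(2+o(1))\sqrt k$ \cite[Theorem 6.32]{Sze75}. The polynomial $\mathrm{He}_k(x_1)^2/(x_1-\zeta_k)$ has degree $2k-1$ and Gaussian mean zero. It is negative for almost every $x_1<\zeta_k$. So if $m_n\ge2k-1$, then almost surely some $X_i$ has first coordinate at least $\zeta_k$. With high probability all first coordinates lie in $[-\sqrt{2\log n},\sqrt{2\log n}]$. Hence $m_n\le(1+o(1))\log n$.

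For the lower bound, fix $\gamma>0$ and let $m=\lfloor(\log n)/(1+2\gamma)\rfloor$, so that $d=o(m)$. We claim that, uniformly over nonzero polynomials $P$ of degree at most $m$ with $\E P(G)=0$,
\begin{equation}\label{eq:depth}
\PP[P(G)<0]\ge e^{-(1+\gamma+o(1))m}.
\end{equation}
Normalize $u(x)=P(x)e^{-|x|^2/2}$ to have norm one in $L^2(\R^d)$. It is a combination of the orthonormal Hermite functions $\psi_\nu$, $\nu\in\mathbb Z_+^d$, of total degree $|\nu|\le m$. For any $t>0$, Cauchy--Schwarz and Mehler's formula give
\[
u(x)^2\le e^{2tm}\sum_\nu e^{-2t|\nu|}\psi_\nu(x)^2=\big(\pi(1-e^{-4t})\big)^{-d/2}\exp\big(2tm-|x|^2\tanh t\big).
\]
Since $t$ is arbitrary, $\|u\|_\infty\le e^{o(m)}$. As $\int u=0$, this gives $\int u_-=\frac12\|u\|_1\ge e^{-o(m)}$.

Let $\mathcal B=\{|x|^2\le2(1+\gamma)m\}$, and fix $t$ so small that $(1+\gamma)\tanh t>t$. The same bound gives $\int_{\mathcal B^c}|u|\le C^de^{-cm}$, where $c,C>0$ depend only on $\gamma$. Hence $\int_{\mathcal B}u_-\ge e^{-o(m)}$. By Cauchy--Schwarz, $\mathcal B\cap\{P<0\}$ has volume at least $e^{-o(m)}$. On $\mathcal B$ we have $\phi\ge(2\pi)^{-d/2}e^{-(1+\gamma)m}$, and \eqref{eq:depth} follows.

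The sets $\{P<0\}$ form a class of VC dimension at most $D=e^{o(m)}$. By the $\eps$-net theorem \cite{HW87}, a sample of size $O(a^{-1}(D\log\frac2a+\log\frac1\delta))$ meets every set of probability at least $a$ in this class, except with probability $\delta$. Since $n\ge e^{(1+2\gamma)m}$, with high probability every $P$ as above is negative at some $X_i$. Thus $\rho_n>0$, so \eqref{eq:cub} is solvable and $m_n\ge m$.

Finally, let $d=1$ and take these weights. On the event $\max_i|X_i|\le\sqrt{2\log n}$, for $|z|\le2$,
\[
\Big|\sum_iw_ie^{zX_i}-e^{z^2/2}\Big|\le\sum_{j>m}\frac{2^j}{j!}\big((2\log n)^{j/2}+j^{j/2}\big)\le\sum_{j>m}\Big(\frac C{\sqrt j}\Big)^j=e^{-(\frac12+o(1))m\log m}.
\]
By \eqref{eq:tilt} and $f(0)\le1$, the same estimate holds for $|f(z)-f(0)|$. Cauchy's estimate gives \eqref{eq:flat} once $\gamma$ is small enough.
\end{proof}

\begin{remark}
Polyanskiy and Wu \cite[Remark 4]{PW20a} asked whether, for iid standard normal centers, the left side of \eqref{eq:flat} is at least $n^{-O(1)}$ with high probability, however the weights are chosen. Theorem~\ref{th:low} shows that it is not. Their question arose from counting the atoms of the nonparametric maximum likelihood estimator \cite[Section 5.3]{PW20b}; see \cite{HSW26} for recent work on that problem. A polynomial lower bound on the derivative there has to use the particular weights that the likelihood produces.

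Theorems~\ref{th:high} and~\ref{th:low} cover fixed $m$ and $m/d\to\infty$, respectively. We leave open how fast $m$ may grow with $d$ before the threshold departs from $2\binom{d+m}m$.
\end{remark}

\end{document}
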